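# Matrix Product Sketching with a Number of Rows Independent of the Failure Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to estimate $A^TB$ from sketches of $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times m}$ that are built separately, using a shared random seed. Daliri, Freire, Li and Musco (2025) obtain error $\epsilon\|A\|_F\|B\|_F$ with probability $1-\delta$ by storing $O(1/(\delta\epsilon^2))$ rows of each matrix. Repetition reduces this to $O(\log(1/\delta)/\epsilon^2)$ rows, which is optimal for a sketch that contains only rows.

We prove that $O(1/\epsilon^2)$ rows suffice for *every* $\delta$ if the sketch also holds $O(\epsilon^{-2}\log(2/\delta)\log^4(2/\epsilon))$ bits, a number independent of $n$, $d$ and $m$. The number of rows is optimal up to a constant, and the number of bits up to the factor $\log^4(2/\epsilon)$. For matrices with $s$ non-zeros per row, the dependence on $s$ and $\log(1/\delta)$ thus becomes a sum instead of a product. The result also gives high-probability sketches for regression.

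## 1 Introduction

Randomized compression lets a system answer linear algebraic queries about data that it cannot afford to keep or move. A basic example is matrix product sketching. One party holds $A\in\mathbb R^{n\times d}$ and another holds $B\in\mathbb R^{n\times m}$. They have a shared random seed and private coins, but cannot communicate. From their sketches $\mathcal S(A)$ and $\mathcal S(B)$, an estimator must produce $W$ such that

$$\Pr\big[\|W-A^TB\|_F\le\epsilon\|A\|_F\|B\|_F\big]\ge1-\delta.\tag{1}$$

A stored sketch is often compared with many others, so $\delta$ must be small. This paper asks how much space a small $\delta$ costs.

### 1.1 Prior Work

The classical solution multiplies both matrices by the same random matrix.

**Fact 1** (Sarlós, 2006; Clarkson and Woodruff, 2009; Kane and Nelson, 2014). *If $\Pi$ is a scaled random sign matrix with $O(\log(2/\delta)/\epsilon^2)$ rows, then $W=(\Pi A)^T(\Pi B)$ satisfies (1).*

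Later work treats spectral error (Cohen, Nelson and Woodruff, 2016) and quantization (Alon and Klartag, 2017; Ordentlich and Polyanskiy, 2024). A drawback of Fact 1 is that $\Pi A$ is generally dense even if $A$ is sparse.

### 1.2 Sampling Based Sketches and the Failure Probability

Row sampling (Drineas, Kannan and Mahoney, 2006) preserves sparsity. Daliri et al. showed that coordinating the samples through a shared hash function makes it usable in the sketching setting.

**Fact 2** (Daliri, Freire, Li and Musco, 2025, main result). *Priority Sampling achieves (1) with sketches that contain at most $2/(\delta\epsilon^2)+1$ rows of each matrix.*

The standard median trick improves the dependence on $\delta$: run $O(\log(2/\delta))$ copies and return an estimate that is close to most of the others. This stores $O(\log(2/\delta)/\epsilon^2)$ rows, or $O(s\log(2/\delta)/\epsilon^2)$ words when the rows are $s$-sparse. It is the best earlier bound we know for sparse matrices.

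The logarithm has a simple cause. If $B$ is supported on a $\Theta(\epsilon^2)$ fraction of the rows, a uniform sample of $K$ rows of $A$ misses all of them with probability $e^{-\Theta(\epsilon^2K)}$. A sketch with $O(1/\epsilon^2)$ rows must therefore succeed even when its sample is bad.

### 1.3 Our Results

We show that a bad sample can be repaired. A *$(\rho,\sigma)$-sketch* of $A$ consists of a set of at most $\rho$ rows of $A$ with their indices, a string of $\sigma$ bits, and the number $\|A\|_F$.

**Theorem 3 (Main Result).** *For all $\epsilon,\delta\in(0,1)$, Algorithm 1 produces $(\rho,\sigma)$-sketches with*

$$\rho=O\Big(\frac1{\epsilon^2}\Big),\qquad \sigma=O\Big(\frac{\log(2/\delta)\log^4(2/\epsilon)}{\epsilon^2}\Big),$$

*such that, for all $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times m}$, the output of Algorithm 2 satisfies (1).*

The table compares the bounds. A word holds an entry, an index, or $\log(2/\epsilon)$ bits.

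| Method | Rows stored | Words for $s$-sparse rows |
|---|---|---|
| Fact 1 | $O(\epsilon^{-2}\log\frac2\delta)$, dense | $O(\epsilon^{-2}d\log\frac2\delta)$ |
| Fact 2 | $O(\epsilon^{-2}/\delta)$ | $O(\epsilon^{-2}s/\delta)$ |
| Fact 2 with the median trick | $O(\epsilon^{-2}\log\frac2\delta)$ | $O(\epsilon^{-2}s\log\frac2\delta)$ |
| **Theorem 3** | $O(\epsilon^{-2})$ | $O(\epsilon^{-2}(s+\log\frac2\delta\log^3\frac2\epsilon))$ |

In particular, the $O(s/\epsilon^2)$ words that give constant failure probability in Fact 2 now give failure probability $\exp(-s/\log^3(2/\epsilon))$, whenever $s\ge\log^3(2/\epsilon)$. Both parts of the sketch are needed.

**Theorem 4 (Lower Bounds).** *There is a constant $c>0$ such that the following holds for $\epsilon,\delta\le c$. If $(\rho,\sigma)$-sketches achieve (1) for all $n,d,m$, where $\rho$ and $\sigma$ depend only on $\epsilon$ and $\delta$, then $\rho\ge c/\epsilon^2$ and $\rho+\sigma\ge c\log(1/\delta)/\epsilon^2$.*

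Theorem 4 follows from standard arguments, and Theorem 3 is the new contribution. It improves size only: both of our algorithms use exhaustive search, whereas Priority Sampling is fast. We leave open whether they can be made efficient, and whether the factor $\log^4(2/\epsilon)$ can be removed.

### 1.4 Example Applications

**All products in a collection.** Given $p$ matrices, take $\delta=1/(100p^2)$. With probability $99/100$, every pairwise product is then estimated accurately, and the number of rows kept per matrix does not grow with $p$.

**Regression.** Daliri et al. sketch least squares problems using $O(d/\epsilon)$ rows, with success probability $99/100$. The same number of rows suffices for any $\delta$.

**Theorem 5 (Sketched Regression).** *Let $A\in\mathbb R^{n\times d}$ have full column rank, let $b\in\mathbb R^n$, and let $\epsilon,\delta\in(0,1)$. There are separately computed sketches of $A$ and $b$, each with $O(d/\epsilon)$ weighted rows, one norm, and $O(\frac d\epsilon\log\frac2\delta\log^4\frac{2d}\epsilon)$ bits, that yield $\tilde x$ satisfying, with probability at least $1-\delta$,*

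$$\|A\tilde x-b\|_2^2\le\min_x\|Ax-b\|_2^2+\epsilon\|b\|_2^2.$$

### 1.5 Notation and Preliminaries

**Notation.** We write $A_i$ for row $i$ of $A$, viewed as a column vector, and $e_i$ for a standard basis vector. The Euclidean and operator norms are both $\|\cdot\|_2$. The set of linear combinations of at most $t$ vectors from $\mathcal D$ is $\operatorname{span}_t(\mathcal D)$. The symbol $\lesssim$ hides an absolute constant, and $\log$ has base 2. Arbitrary choices, such as eigenbases and nets, follow a fixed public rule.

**Tools.** We use the following extension of the sparsification theorem of Batson, Spielman and Srivastava (2012).

**Fact 6** (Cohen, Nelson and Woodruff, 2016). *For any matrix $M$, any $K\ge1$ and any $\eta\in(0,1/2)$, there is a diagonal $S$ with $O(K/\eta^2)$ non-zeros such that*
$$\|M^TS^2M-M^TM\|_2\le\eta\big(\|M\|_2^2+\|M\|_F^2/K\big).$$

We also use Maurey's sampling lemma.

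**Fact 7** (see Pisier, 1981). *Let $z_1,\dots,z_p$ have Euclidean norm at most $R$. For every $c\in\mathbb R^p$ and integer $t\ge1$, there is a $t$-sparse $c'$ with $\|\sum_i(c_i-c_i')z_i\|_2\le R\|c\|_1/\sqrt t$.*

## 2 Matrix Product Sketching with Corrected Sampling

The estimator starts from a coordinated sample of $O(1/\epsilon^2)$ rows. The error of this first estimate can be too large. However, with probability $1-\delta$, each row of the error is close to a sparse combination of vectors that the estimator knows, and the same holds for each column. A coarsely quantized random projection is then enough to find these combinations.

The zero matrix is trivial to handle, and the norms are stored, so assume $\|A\|_F=\|B\|_F=1$. Write

$$a_i=\|A_i\|_2^2,\qquad b_i=\|B_i\|_2^2,\qquad x_i=A_i/\sqrt{a_i},\qquad y_i=B_i/\sqrt{b_i},$$

with $0/0=0$. Fix integers $K\ge2$ and $L\ge1$. For a large absolute integer constant $C_0$, set

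$$\kappa=\lceil\log K\rceil,\qquad k=\kappa K,\qquad q=\kappa L,\qquad \Lambda=C_0\kappa q,\qquad N=K\Lambda.$$

The sketch has two deterministic parts. The first is a coordinate system. All lemmas in this section are proved in Appendix A.

**Lemma 8 (Basis).** *There is a list of $O(K)$ rows of $A$, with repetitions allowed, that determines an orthonormal basis $U=[u_1,u_2,\dots]$ of their span and numbers $\alpha_j\ge1/K$ such that*

$$\sum_j\alpha_j=O(1),\qquad U^TA^TAU\preceq\operatorname{diag}(\alpha),\qquad\|A(I-UU^T)\|_2^2\le1/K.$$

We write $V=[v_1,v_2,\dots]$ and $\beta_l$ for the corresponding objects for $B$.

The second part is the main ingredient. In Fact 7, the selected vectors depend on the combination being approximated. The next lemma gives one small dictionary that serves every combination. For $f\in\mathbb R^n$ supported on $\{i:b_i>0\}$, let $\|f\|_b^2=\sum_if_i^2/b_i$.

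**Lemma 9 (Dictionary).** *There is a list $\mathcal D_B$ of $k$ vectors, determined by $O(K)$ rows of $B$ and $O(KL\kappa^4)$ bits, such that for every such $f$,*

$$\operatorname{dist}\Big(\sum_if_iy_i,\ \operatorname{span}_q(\mathcal D_B)\Big)\lesssim\frac{\|f\|_b}{\sqrt K}+\frac{\|f\|_1}{\sqrt L}.$$

The shared seed supplies independent uniform values $h(i)\in[0,1)$ and independent standard Gaussian vectors $g_1,g_2,\ldots\in\mathbb R^n$. Step 1 below is the Threshold Sampling procedure analyzed by Daliri et al.

> **Algorithm 1: Sketching**
>
> **Input:** $A$, the shared seed, $K$ and $L$.
>
> 1. If $L\le K$, store the rows indexed by $\mathcal I_A=\{i:h(i)<Ka_i\}$. Otherwise set $\mathcal I_A=\emptyset$.
> 2. Store the descriptions of $(U,\alpha)$ and $\mathcal D_A$ given by Lemmas 8 and 9.
> 3. For each $j$ and each $t\le n_j:=\lceil N\alpha_j\rceil$, round $\langle g_t,Au_j\rangle$ to an adjacent point $X_{tj}$ of $\sqrt{\alpha_j}\,\mathbb Z$. Round without bias, using independent private coins. Store the integers $X_{tj}/\sqrt{\alpha_j}$ in signed unary.
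> 4. Abort if $|\mathcal I_A|>6K$ or if Step 3 uses more than $C_0N$ bits.

For $B$, Step 3 produces rounded values $Y_{tl}$ of $\langle g_t,Bv_l\rangle$ for $t\le m_l:=\lceil N\beta_l\rceil$.

Call an index $i$ *balanced* if $0<\max(a_i,b_i)\le(K/L)\min(a_i,b_i)$. Define the contractions

$$\pi_j(z)=(\langle z,v_l\rangle)_{l:\,m_l\le n_j},\qquad \pi_l'(z)=(\langle z,u_j\rangle)_{j:\,n_j<m_l}.$$

For a matrix indexed by pairs $(j,l)$, *row piece $j$* consists of the entries of row $j$ with $m_l\le n_j$. *Column piece $l$* consists of the entries of column $l$ with $n_j<m_l$. These pieces partition the entries.

> **Algorithm 2: Approximate Matrix Multiplication**
>
> **Input:** $\mathcal S(A)$ and $\mathcal S(B)$.
>
> 1. Let $\mathcal T$ be the set of balanced indices in $\mathcal I_A\cap\mathcal I_B$. Set $W_0=\sum_{i\in\mathcal T}A_iB_i^T/p_i$, where $p_i=\min(1,Ka_i,Kb_i)$.
> 2. Let $M_{jl}$ be the average of $X_{tj}Y_{tl}$ over $t\le\min(n_j,m_l)$.
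> 3. Let $\mathcal M_B=\operatorname{span}_{q+L}(\mathcal D_B\cup\{y_i:i\in\mathcal I_B\})$, and define $\mathcal M_A$ likewise.
> 4. Form $\widehat Z$ from $M-U^TW_0V$ by replacing each row piece $j$ with a nearest point of $\pi_j(\mathcal M_B)$, and each column piece $l$ with a nearest point of $\pi'_l(\mathcal M_A)$.
> 5. Return $W=U(U^TW_0V+\widehat Z)V^T$.

**Theorem 10.** *Algorithm 1 stores $O(K)$ rows and $O(KL\kappa^4)$ further bits. With probability at least $1-6e^{-L}$, neither sketch aborts and $\|W-A^TB\|_F\lesssim1/\sqrt K$.*

The proof uses two more lemmas. The first describes the sampling error $Z=A^TB-W_0$.

**Lemma 11.** *With probability at least $1-e^{-L}$, we can write $Z=\sum_i\lambda_ix_iy_i^T+Z_0$, where*

$$\|Z_0\|_F\lesssim1/\sqrt K,\qquad\|\lambda\|_1\lesssim\sqrt{L/K},\qquad|\lambda_i|\le\sqrt{a_ib_i}\ \text{ for all }i\notin\mathcal T.$$

The second bounds the measurement noise $E=M-U^TA^TBV$ in a fixed direction.

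**Lemma 12.** *Let $E^{(j)}$ be row piece $j$ of $E$. For any fixed unit vector $w$, with probability at least $1-2e^{-\Lambda}$, we have $|\langle E^{(j)},w\rangle|\lesssim\sqrt{\alpha_j/K}$. The same holds for column piece $l$, with $\beta_l$ in place of $\alpha_j$.*

*Proof of Theorem 10.* **Size.** Recording the role of each stored row takes $O(K\kappa)$ bits, and $N=O(KL\kappa^2)$. The size bound therefore follows from Lemmas 8 and 9.

If $L\le K$, a Chernoff bound gives $\Pr[|\mathcal I_A|>6K]\le2^{-6K}\le e^{-L}$. The values $\langle g_t,Au_j\rangle/\sqrt{\alpha_j}$ form a Gaussian vector of dimension $N'=\sum_jn_j=O(N)$, with covariance at most $I$ by Lemma 8. Its Euclidean norm is at most $\sqrt{N'}+\sqrt{2L}$ with probability $1-e^{-L}$. Its $\ell_1$ norm, and hence the length of the unary code, is then $O(N)$, with a constant independent of $C_0$. So the probability that either sketch aborts is at most $4e^{-L}$.

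**The sampling error is nearly sparse.** Fix $h$ such that both samples have size at most $6K$ and the conclusion of Lemma 11 holds. Let $f^j_i=\lambda_i\langle x_i,u_j\rangle$, so that

$$Z^Tu_j=\sum_{i\in\mathcal T}f_i^jy_i+\sum_{i\notin\mathcal T}f_i^jy_i+Z_0^Tu_j.$$

Apply Fact 7 with $t=L$ to the first sum and Lemma 9 to the second. This gives

$$\operatorname{dist}(Z^Tu_j,\mathcal M_B)^2\lesssim\frac{\|f^j\|_1^2}L+\frac1K\sum_{i\notin\mathcal T}a_i\langle x_i,u_j\rangle^2+\|Z_0^Tu_j\|_2^2.$$

By Cauchy–Schwarz, $\|f^j\|_1^2\le\|\lambda\|_1\sum_i|\lambda_i|\langle x_i,u_j\rangle^2$. Since the $u_j$ are orthonormal, summing over $j$ yields

$$\sum_j\operatorname{dist}(Z^Tu_j,\mathcal M_B)^2\lesssim\frac{\|\lambda\|_1^2}L+\frac1K+\|Z_0\|_F^2\lesssim\frac1K.\tag2$$

**The noise is small on sparse vectors.** Differences of points of $\pi_j(\mathcal M_B)$ lie in a union of at most $(7k)^{2(q+L)}$ subspaces, each of dimension at most $2(q+L)$. These subspaces do not depend on the Gaussians or the rounding coins. The unit sphere of each has a $1/2$-net of size at most $5^{2(q+L)}$.

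Over all $O(K)$ pieces, this gives $e^{O(\kappa q)}$ directions. For large $C_0$, Lemma 12 holds for all of them with probability at least $1-e^{-L}$. On this event,

$$|\langle E^{(j)},z'-z''\rangle|\le\nu_j\|z'-z''\|_2\quad\text{for all }z',z''\in\pi_j(\mathcal M_B),\tag3$$

where $\nu_j\lesssim\sqrt{\alpha_j/K}$. The analogous bound holds for the column pieces.

**The correction is accurate.** We have $M-U^TW_0V=U^TZV+E$, whose row piece $j$ is $z+E^{(j)}$ for $z=\pi_j(Z^Tu_j)$. Let $\hat z$ be the point chosen by Algorithm 2, and let $z^*$ be a point of $\pi_j(\mathcal M_B)$ nearest to $z$. Put $\hat r=\|\hat z-z\|_2$ and $r=\|z^*-z\|_2$. The optimality of $\hat z$ and (3) give

$$\hat r^2-r^2\le2\langle E^{(j)},\hat z-z^*\rangle\le2\nu_j(\hat r+r).$$

Hence $\hat r\le r+2\nu_j\le\operatorname{dist}(Z^Tu_j,\mathcal M_B)+2\nu_j$. By (2) and $\sum_j\alpha_j=O(1)$, the row pieces have total squared error $O(1/K)$.

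Exchanging $A$ and $B$ gives the same bound for the column pieces, so $\|\widehat Z-U^TZV\|_F\lesssim1/\sqrt K$. Finally, by Lemma 8,

$$\|W-A^TB\|_F\le\|\widehat Z-U^TZV\|_F+\|A(I-UU^T)\|_2+\|B(I-VV^T)\|_2\lesssim1/\sqrt K.\qquad\square$$

*Proof of Theorem 3.* Apply Theorem 10 with $L=\lceil\ln(6/\delta)\rceil$ and $K=\lceil C/\epsilon^2\rceil$, for a large constant $C$. $\square$

## 3 Sketched Regression

Theorem 3 makes no assumption about how rows are represented. We can therefore apply it to a dense matrix whose rows can be recovered from those of $A$. As in Daliri et al., we precondition with a spectral sparsifier.

*Proof of Theorem 5.* Let $Q$ be an orthonormal basis for the column space of $A$. Fact 6 with $K=d$ gives a diagonal $S$ with $O(d/\epsilon)$ non-zeros and $\|Q^TS^2Q-I\|_2\le\sqrt\epsilon/8$. Store the non-zero rows of $SA$, which determine $G=A^TS^2A$.

Let $\tilde A=AG^{-1/2}$. Since $\tilde A\tilde A^T=Q(Q^TS^2Q)^{-1}Q^T$, we have

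$$\|\tilde A\tilde A^T-QQ^T\|_2\le\sqrt\epsilon/4,\qquad\|\tilde A\|_2^2\le2,\qquad\|\tilde A\|_F^2\le2d.$$

Apply Theorem 3 to $\tilde A$ and $b$ with accuracy $\frac14\sqrt{\epsilon/d}$, storing $A_i$ whenever $\tilde A_i$ is needed. Let $w$ be the resulting estimate of $\tilde A^Tb$, and return $\tilde x=G^{-1/2}w$. With probability at least $1-\delta$,

$$\|A\tilde x-QQ^Tb\|_2\le\|\tilde A\|_2\|w-\tilde A^Tb\|_2+\tfrac14\sqrt\epsilon\,\|b\|_2\le\sqrt\epsilon\,\|b\|_2.$$

The optimal residual $b-QQ^Tb$ is orthogonal to $A\tilde x-QQ^Tb$, which proves the claim. $\square$

## 4 Lower Bounds

The arguments here are standard; compare Clarkson and Woodruff (2009), Jayram and Woodruff (2013), and Alon and Klartag (2017).

*Proof of Theorem 4.* By the Gilbert–Varshamov bound, there is a code $\mathcal C_t\subseteq\{\pm1\}^t$ with at least $e^{t/8}$ words and Hamming distance at least $t/4$. On $n\times d$ sign matrices, a $(\rho,\sigma)$-sketch takes at most $2^{\sigma+\rho d}\sum_{i\le\rho}\binom ni$ values.

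**Rows.** Let $n=\lfloor1/(5\epsilon^2)\rfloor$, and draw the rows of $A$ independently and uniformly from $\mathcal C_d$. For $B=e_i$, the permitted error is $\epsilon\sqrt{nd}<\sqrt d/2$. Codewords are at Euclidean distance at least $\sqrt d$, so $\mathcal S(A)$ and the coins identify $A_i$ with probability at least $1/2$.

By Fano's inequality and the independence of the rows, the sketch carries at least $n(d/16-1)$ bits of information about $A$, given the coins. Thus $\sigma+\rho d+n\ge n(d/16-1)$. Letting $d\to\infty$ gives $\rho\ge n/16$.

**Rows and bits.** Draw $a$ uniformly from $\mathcal C_n$ and $b$ uniformly from $\{\pm1\}^n$. Fix all coins so that the failure probability is at most $\delta$. At least half of the codewords are *good*, meaning that they fail on at most a $2\delta$ fraction of the vectors $b$. If two distinct good codewords $a,a'$ have the same sketch, then

$$\Pr_b\big[|\langle a-a',b\rangle|>2\epsilon n\big]\le4\delta.$$

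A sum of $D$ random signs exceeds $t$ with probability at least $c_1e^{-C_1t^2/D}$ for $0\le t\le D/2$, where $c_1$ and $C_1$ are absolute constants. So the left side is at least $c_1e^{-4C_1\epsilon^2n}$. For $n=\lfloor\ln(1/\delta)/(8C_1\epsilon^2)\rfloor$, this is at least $c_1\sqrt\delta>4\delta$, a contradiction.

The sketch therefore takes at least $e^{n/8}/2$ values. The count above, with $d=1$, forces $\rho+\sigma=\Omega(n)$. $\square$

## A Supporting Proofs

We use two standard facts from convex duality. First, for a compact convex set $\mathcal K$,

$$\operatorname{dist}(z,\mathcal K)=\max_{\|u\|_2\le1}\Big(\langle z,u\rangle-\max_{z'\in\mathcal K}\langle z',u\rangle\Big).\tag4$$

Second, the support function of a non-empty intersection of two compact convex sets is the infimal convolution of their support functions. In particular,

$$\max\{\langle\lambda,t\rangle:\|\lambda\|_1\le R,\ |\lambda_i|\le|\zeta_i|\}=\min_{\tau\ge0}\Big(R\tau+\sum_i|\zeta_i|(|t_i|-\tau)_+\Big),\tag5$$

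$$\max\{\langle c,t\rangle:\|c\|_1\le R,\ \|c\|_2\le R'\}=\min_{\tau\ge0}\Big(R\tau+R'\sqrt{\textstyle\sum_l(|t_l|-\tau)_+^2}\Big).\tag6$$

### A.1 The Basis

*Proof of Lemma 8.* Let $G=A^TA$. The matrix $A(G+I/K)^{-1/2}$ has operator norm at most 1 and squared Frobenius norm at most $K$. Fact 6 with $\eta=1/4$ gives a diagonal $S$ with $O(K)$ non-zeros such that $\widehat G=A^TS^2A$ satisfies

$$-\tfrac12(G+I/K)\preceq\widehat G-G\preceq\tfrac12(G+I/K).$$

The left inequality gives $G\preceq2\widehat G+I/K$. Taking the trace of the right inequality on the range of $\widehat G$, which has dimension $O(K)$, gives $\operatorname{tr}\widehat G=O(1)$.

List row $i$ exactly $\lceil2KS_{ii}^2a_i\rceil$ times. The list has length $O(K)$, and $Q=\frac1K\sum_{i\in\text{list}}x_ix_i^T$ satisfies $G\preceq Q+I/K$. Let the $u_j$ be orthonormal eigenvectors for the non-zero eigenvalues $\mu_j$ of $Q$, and set $\alpha_j=\mu_j+1/K$. Then $\sum_j\alpha_j=O(1)$. Restricting $G\preceq Q+I/K$ to the range and to the kernel of $Q$ gives the other two claims. $\square$

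### A.2 The Dictionary

We prove Lemma 9 in two steps. We first find a suitable pool of $k=\kappa K$ rows. We then simulate the pool using only $O(K)$ of them.

**Lemma 13.** *There is a matrix $P$ with $k$ rows, each a non-zero $y_i$, such that for every $f$ as in Lemma 9, some $c\in\mathbb R^k$ satisfies*

$$\|c\|_1\le8\|f\|_1,\qquad\|c\|_2\le\frac{23\|f\|_b}{\sqrt k},\qquad\Big\|\sum_if_iy_i-P^Tc\Big\|_2\lesssim\frac{\|f\|_b}{\sqrt K}.$$

The proof combines Vapnik–Chervonenkis double sampling with perceptron-based covers, as in Zhang (2002). One run of the perceptron handles all scales at once.

*Proof.* For $\|u\|_2\le1$ and $\tau\ge0$, define

$$F_{u,\tau}(y)=\langle y,u\rangle^2\,\mathbf 1[|\langle y,u\rangle|>8\tau],\qquad\Psi(u,\tau)=\sum_{l=1}^k(|\langle P_l,u\rangle|-\tau)_+^2.$$

We will find $P$ such that, for all $u$ and $\tau$,

$$k\sum_ib_iF_{u,\tau}(y_i)\le512\,\Psi(u,\tau)+O(\log k).\tag7$$

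Draw $k$ pairs of independent points, each equal to $y_i$ with probability $b_i$. In each pair, a fair coin sends one point to $P$ and the other to a second sample $P'$. Condition on the $2k$ points, leaving the coins random.

**A fixed subset.** Let $T$ be a set of the $2k$ positions, and let $D=|T\cap P'|-3|T\cap P|$. Each pair contributes $0$, or $-2$, or a uniformly random element of $\{1,-3\}$ to $D$. Since $(2^{1/2}+2^{-3/2})/2<1$, we have $\mathbb E\,2^{D/2}\le1$. Hence $\Pr[D>x]\le2^{-x/2}$.

**Subsets with short descriptions.** Let $J=\lceil\frac12\log k\rceil$ and $\gamma_j=2^{-j}$ for $1\le j\le J$. A *step* is a vector $\pm(\gamma_j/4)w$, where $w$ is one of the $2k$ points. A set has *cost $r$* if it equals $\{w:|\langle w,v\rangle|>3\gamma_j/4\}$ for some $j$ and some sum $v$ of $r$ steps.

There are at most $J(4kJ)^r\le(4k^2)^{r+1}$ sets of cost $r$. Take $x=2(r+1)\log(32k^2)$ above. The total failure probability is at most $\sum_{r\ge0}8^{-(r+1)}=1/7$. So with probability at least $6/7$, for every $r$, every set $T$ of cost $r$ satisfies

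$$|T\cap P'|\le3|T\cap P|+O((r+1)\log k).\tag8$$

**Describing $u$.** Assume (8), and fix $u$ and $\tau$. Start from $v=0$ and run phases $j=1,\dots,J$. In phase $j$, while some point $w$ has $|\langle w,u-v\rangle|>\gamma_j/4$, add $\operatorname{sign}(\langle w,u-v\rangle)(\gamma_j/4)w$ to $v$.

Each step decreases $\|u-v\|_2^2$ by at least $\gamma_j^2/16$. If phase $j$ has $s_j$ steps, then $\sum_j\gamma_j^2s_j\le16$. With $r_j=s_1+\dots+s_j$, it follows that

$$\sum_j\gamma_j^2r_j\le\tfrac43\cdot16.\tag9$$

Let $T_j=\{w:|\langle w,v\rangle|>3\gamma_j/4\}$, with $v$ taken at the end of phase $j$. This set has cost $r_j$. It contains every point with $|\langle w,u\rangle|>\gamma_j$, and all its points have $|\langle w,u\rangle|>\gamma_j/2$.

Group the points of $P'$ by the interval $(\gamma_j,2\gamma_j]$ that contains $|\langle w,u\rangle|$. The remaining points contribute at most $k\gamma_J^2\le1$ to the sum below. By (8) and (9),

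$$\sum_{w\in P'}F_{u,\tau}(w)\le1+\sum_{j:\gamma_j>4\tau}4\gamma_j^2|T_j\cap P'|\le12\sum_{j:\gamma_j>4\tau}\gamma_j^2|T_j\cap P|+O(\log k).$$

A point of $P$ with $|\langle w,u\rangle|=z$ appears in the last sum only when $4\tau<\gamma_j<2z$. If it appears at all, then $z>2\tau$, and its total weight is at most $\frac{16}3z^2\le\frac{64}3(z-\tau)^2$. Therefore (8) implies

$$\sum_{w\in P'}F_{u,\tau}(w)\le256\,\Psi(u,\tau)+O(\log k)\quad\text{for all }u,\tau.\tag{10}$$

**Removing $P'$.** The samples $P$ and $P'$ are independent. Fix $P$ such that (10) holds with probability at least $6/7$ over $P'$.

For given $u$ and $\tau$, let $\mu$ be the left side of (7). The left side of (10) has mean $\mu$ and variance at most $\mu$, since $0\le F_{u,\tau}\le1$. If $\mu\ge8$, Chebyshev's inequality shows that it is at least $\mu/2$ with probability at least $1/2$. The two events intersect, which gives (7). If $\mu<8$, then (7) is trivial.

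**Duality.** Split $\sum_if_i\langle y_i,u\rangle$ according to whether $|\langle y_i,u\rangle|\le8\tau$. Cauchy–Schwarz, (7), and $(\log k)/k\lesssim1/K$ give

$$\sum_if_i\langle y_i,u\rangle\le8\tau\|f\|_1+\frac{23\|f\|_b}{\sqrt k}\sqrt{\Psi(u,\tau)}+O\Big(\frac{\|f\|_b}{\sqrt K}\Big).$$

Minimize over $\tau$. By (6), the first two terms become the maximum of $\langle P^Tc,u\rangle$ over all $c$ with the stated norm bounds. Now apply (4). $\square$

For the second step, the estimator learns an upper estimate of the Gram matrix $PP^T$ by matrix multiplicative weights (Tsuda, Rätsch and Warmuth, 2005). The idea of transmitting only a learner's mistakes comes from Aaronson (2004) and Aaronson et al. (2018). Here each estimate selects its own $O(K)$ rows, and only the rows selected by the last estimate are stored.

**Lemma 14.** *Let $P$ have $k$ rows of unit norm. There is a matrix $\widetilde P$, determined by $O(K)$ rows of $P$ and $O(kq\log^2k)$ bits, such that $\|(P-\widetilde P)^Tc\|_2\le5\sqrt\kappa\,\|c\|_2$ for every $q$-sparse $c\in\mathbb R^k$.*

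*Proof.* **Selecting rows from an estimate.** Let $H\succeq0$ be a $k\times k$ matrix with trace $k$, and put $\Gamma=(H+I)^{1/2}$. Then $\|\Gamma\|_F^2=2k$. Lemma 8, applied to $\Gamma/\sqrt{2k}$, gives a set $R_H$ of $O(K)$ indices such that the orthogonal projection $\Pi$ onto $\operatorname{span}\{\Gamma e_l:l\in R_H\}$ satisfies

$$\|(I-\Pi)\Gamma\|_2^2\le2k/K=2\kappa.$$

Define $\Phi_H=\Gamma^{-1}\Pi\Gamma$. Its range consists of vectors supported on $R_H$. For a unit vector $c$ and $v=(I-\Phi_H)c$, we have $\Gamma v=(I-\Pi)\Gamma c$. Therefore

$$v^THv+\|v\|_2^2\le2\kappa.\tag{11}$$

Both $R_H$ and $\Phi_H$ depend only on $H$.

**Learning $H$.** Let $\mathcal F$ be a union of $1/2$-nets for the unit spheres of all coordinate subspaces of $\mathbb R^k$ of dimension $\min(q,k)$. We can take $|\mathcal F|\le(5k)^q$. Start with $S=0$ and repeat the following.

1. Set $H=ke^S/\operatorname{tr}e^S$.
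2. Look for $c\in\mathcal F$ such that $v=(I-\Phi_H)c$ has $\|P^Tv\|_2^2>6\kappa$. If there is none, stop.
3. Record $c$, and add $\Delta=vv^T/(2\kappa)$ to $S$.

By (11), each update has $0\preceq\Delta\preceq I$ and $\operatorname{tr}(H\Delta)\le1$. The Golden–Thompson inequality and $e^\Delta\preceq I+2\Delta$ give

$$\operatorname{tr}e^{S+\Delta}\le\operatorname{tr}(e^Se^\Delta)\le(1+2/k)\operatorname{tr}e^S.$$

After $T$ updates, we thus have $\lambda_{\max}(S)\le\ln k+2T/k$. Each update also has $\operatorname{tr}(PP^T\Delta)>3$, and $\operatorname{tr}(PP^T)=k$. Hence

$$3T\le\operatorname{tr}(PP^TS)\le k\lambda_{\max}(S)\le k\ln k+2T.$$

So the procedure stops after at most $k\ln k$ updates.

**The description.** Store the recorded elements of $\mathcal F$, using $O(q\log k)$ bits each. These let the estimator replay every update without knowing $P$, and so recover the final $H$. Store also the rows of $P$ indexed by the final $R_H$. Together these data determine $\widetilde P=\Phi_H^TP$.

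At termination, $\|(P-\widetilde P)^Tc\|_2\le\sqrt{6\kappa}$ for all $c\in\mathcal F$. Passing from each net to its sphere loses a factor of 2, and $2\sqrt6<5$. $\square$

*Proof of Lemma 9.* Take $P$ from Lemma 13, and let $\mathcal D_B$ be the rows of the matrix $\widetilde P$ from Lemma 14. The description uses $O(kq\log^2k)=O(KL\kappa^4)$ bits.

Given $f$, take $c$ from Lemma 13. Fact 7, applied to the concatenated vectors $(P_l,e_l)$, gives a $q$-sparse $c'$ such that both $\|P^T(c-c')\|_2$ and $\|c-c'\|_2$ are at most $\sqrt{2/q}\,\|c\|_1$. By the triangle inequality,

$$\Big\|\sum_if_iy_i-\widetilde P^Tc'\Big\|_2\lesssim\frac{\|f\|_b}{\sqrt K}+\frac{\|f\|_1}{\sqrt q}+\sqrt\kappa\Big(\frac{\|f\|_b}{\sqrt k}+\frac{\|f\|_1}{\sqrt q}\Big).$$

Since $k=\kappa K$ and $q=\kappa L$, this is the required bound. $\square$

### A.3 The Sampling Error

We clip an empirical process, as is done in robust mean estimation (Lugosi and Mendelson, 2021). We need Talagrand's inequality in the following form.

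**Fact 15** (Massart, 2000). *Let $(X_{i,u})_u$, for $i=1,\dots,n$, be independent centered processes with a countable index set. Suppose $|X_{i,u}|\le R$ and $\sum_i\mathbb EX_{i,u}^2\le v$ for all $u$. Let $\Xi=\sup_u|\sum_iX_{i,u}|$. Then, with probability at least $1-e^{-x}$, we have $\Xi\lesssim\mathbb E\,\Xi+\sqrt{vx}+Rx$.*

*Proof of Lemma 11.* Write $z_i=x_iy_i^T$, viewed as a vector under the Frobenius inner product.

An unbalanced index contributes exactly $\sqrt{a_ib_i}\,z_i$ to $Z$. For such indices, set $\lambda_i=\sqrt{a_ib_i}\le\sqrt{L/K}\max(a_i,b_i)$. These coefficients sum to at most $2\sqrt{L/K}$. If $L>K$, no index is balanced and we are done.

Otherwise, the balanced indices contribute $\sum_i\zeta_iz_i$, where

$$\zeta_i=\sqrt{a_ib_i}\,\big(1-\mathbf 1[i\in\mathcal T]/p_i\big).$$

The $\zeta_i$ are independent and centered, and $\zeta_i=0$ if $p_i=1$. For the other balanced indices, $p_i=K\min(a_i,b_i)$. Thus

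$$|\zeta_i|\le\frac{\sqrt{a_ib_i}}{p_i}\le\frac1{\sqrt{KL}},\qquad\sum_i\mathbb E\zeta_i^2\le\sum_i\frac{\max(a_i,b_i)}K\le\frac2K.$$

Let $\operatorname{clip}_\theta$ be the projection onto $[-\theta,\theta]$, and define

$$\Xi_\theta=\sup_{\|u\|_F\le1}\Big|\sum_i\zeta_i\operatorname{clip}_\theta(\langle z_i,u\rangle)\Big|.$$

Clipping is 1-Lipschitz and fixes 0. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) therefore give

$$\mathbb E\,\Xi_\theta\le4\,\mathbb E\Big\|\sum_i\xi_i\zeta_iz_i\Big\|_F\le4\sqrt{2/K},$$

where the $\xi_i$ are independent random signs.

Apply Fact 15 on a countable dense set of $u$, with $v=2\theta^2/K$, $R=\theta/\sqrt{KL}$ and $x=2L$. For an absolute constant $C$, with probability at least $1-Le^{-2L}\ge1-e^{-L}$,

$$\Xi_\theta\le C(1+\theta\sqrt L)/\sqrt K\quad\text{for all }\theta\in\{1/L,2/L,\dots,1\}.$$

On this event, fix $\|u\|_F\le1$ and $\tau\ge0$, and put $t_i=\langle z_i,u\rangle\in[-1,1]$. Let $\theta$ be the smallest grid value that is at least $\min(\tau,1)$. Then $\theta\le\tau+1/L$ and $|t_i-\operatorname{clip}_\theta(t_i)|\le(|t_i|-\tau)_+$. Hence

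$$\sum_i\zeta_it_i\le\frac{2C}{\sqrt K}+C\tau\sqrt{L/K}+\sum_i|\zeta_i|(|t_i|-\tau)_+.$$

Minimize over $\tau$ and apply (5) and (4). We obtain coefficients $\lambda_i$ on the balanced indices with

$$|\lambda_i|\le|\zeta_i|,\qquad\sum_i|\lambda_i|\le C\sqrt{L/K},\qquad\Big\|\sum_i(\zeta_i-\lambda_i)z_i\Big\|_F\le\frac{2C}{\sqrt K}.$$

Finally, $\zeta_i=\sqrt{a_ib_i}$ whenever $i\notin\mathcal T$. $\square$

### A.4 The Measurement Noise

*Proof of Lemma 12.* We treat row piece $j$; the column case is symmetric. The roundings are unbiased and independent given the $g_t$, so $\mathbb E[X_{tj}Y_{tl}]=u_j^TA^TBv_l$. Thus

$$\langle E^{(j)},w\rangle=\sum_{t\le n_j}\big(X_{tj}R_t-\mathbb E[X_{tj}R_t]\big),\qquad R_t=\sum_{l:\,t\le m_l\le n_j}\frac{w_l}{m_l}Y_{tl},$$

and the summands are independent.

By Lemma 8, $X_{tj}$ is a Gaussian of variance at most $\alpha_j$ plus an error of size at most $\sqrt{\alpha_j}$. Its sub-Gaussian norm is therefore $O(\sqrt{\alpha_j})$.

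Let $s_t^2=\sum_{l:\,t\le m_l\le n_j}w_l^2\beta_l/m_l^2$. Before rounding, $R_t$ is Gaussian with variance at most $s_t^2$, because $V^TB^TBV\preceq\operatorname{diag}(\beta)$. Given $g_t$, the rounding errors in the $Y_{tl}$ are independent, centered, and bounded by $\sqrt{\beta_l}$. By Hoeffding's lemma, $R_t$ has sub-Gaussian norm $O(s_t)$.

It follows that summand $t$ has sub-exponential norm $O(\sqrt{\alpha_j}\,s_t)$ (Vershynin, 2018, Lemma 2.7.7). Since $m_l\ge N\beta_l$ and $\beta_l\ge1/K$,

$$\sum_ts_t^2=\sum_l\frac{w_l^2\beta_l}{m_l}\le\frac1N,\qquad\max_ts_t^2\le\frac K{N^2}.$$

Bernstein's inequality for sub-exponential variables (Vershynin, 2018, Theorem 2.8.1) now gives, with probability at least $1-2e^{-\Lambda}$,

$$|\langle E^{(j)},w\rangle|\lesssim\sqrt{\alpha_j}\Big(\sqrt{\Lambda\textstyle\sum_ts_t^2}+\Lambda\max_ts_t\Big)\le\sqrt{\alpha_j}\Big(\sqrt{\frac\Lambda N}+\frac{\Lambda\sqrt K}N\Big)=2\sqrt{\frac{\alpha_j}K}.\qquad\square$$
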